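# Sharp Score-Error Bounds for Deterministic Diffusion Samplers under Divergence Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic samplers for diffusion models integrate an ODE driven by an estimated score. The score error alone does not control their total variation error, but Li, Di and Gu proved a bound of order $\sqrt d\,\epsilon_{\rm score}+\epsilon_{\rm div}$, up to a logarithmic time factor, where $\epsilon_{\rm div}$ is the error in the divergence of the score. We determine how far this bound can be improved. For unconstrained estimates, the factor $\sqrt d$ is necessary even when the divergence is exact. For estimates that are gradients, as in energy-based models, the optimal factor is $d^{1/4}$. Both facts follow from one formula, which gives the worst-case error up to universal constants in terms of the score error, the divergence error and the curl of the estimate. The upper bound needs no assumption on the data, and the lower bound holds for every compactly supported data distribution once the time horizon is long. Measuring the divergence error in $L^1$ instead of $L^2$ costs a factor $\log d$, which is also optimal. The $d^{1/4}$ bound extends to DDIM and the exponential integrator.

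## 1 Introduction

A score-based diffusion model generates samples by reversing a noising process with a learned score. The reversal can be a stochastic differential equation or a deterministic one, the probability flow ODE [19]. DDIM [18] and many fast solvers discretize the ODE.

The two choices respond differently to an imperfect score. For the stochastic sampler, Girsanov's theorem bounds the total variation (TV) error by the $L^2$ score error, with no factor of the dimension $d$ [4]. For the ODE, Li, Di and Gu [11] gave a smooth one-dimensional example with arbitrarily small score error and constant TV error. They also showed that it suffices to control one more scalar function, the divergence of the score error. For horizon $T$ and early stopping time $\delta$, their bound is

$$\mathrm{TV}\lesssim \sqrt{d\,(T+\log(1/\delta))}\;\epsilon_{\rm score}+\epsilon_{\rm div}. \tag{1.1}$$

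Thus the ODE is guaranteed to succeed only if the score is $\sqrt d$ times more accurate than the stochastic sampler requires. Taking more steps does not reduce this term. This raises the following question.

*When the divergence is accurate, by how much can a deterministic sampler amplify the score error?*

The answer depends on whether the estimate is *conservative*, meaning that it is the gradient of a scalar function. Our contributions are as follows.

- We construct two families of examples (Theorem 4.1). Divergence-free errors attain the factor $d^{1/2}$ in (1.1). Gradients of harmonic functions attain $d^{1/4}$. Above these thresholds, the TV error can tend to one.
- We prove matching upper bounds for arbitrary data (Theorem 4.4). The optimal replacement for $\sqrt d$ in (1.1) is
$$\mathsf A=\min\Big\{d^{1/2},\ d^{1/4}\sqrt{1+\epsilon_{\rm curl}/\epsilon_{\rm score}}\Big\}, \tag{1.2}$$
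where $\epsilon_{\rm curl}$ measures the asymmetry of the Jacobian of the estimate.
- We treat both divergence assumptions used in [11]. Under the $L^2$ assumption, the coefficient of $\epsilon_{\rm div}$ stays constant. Under the $L^1$ assumption, the improvement to $\mathsf A$ multiplies this coefficient by $\log d$, and this is unavoidable (Section 5).
- We prove the $d^{1/4}$ bound for DDIM and the exponential integrator, with $\tilde O(d/\epsilon)$ steps and no assumption on the full Jacobian error (Theorem 6.2).

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $|\cdot|_F$ for the Frobenius norm. For a vector field $u$, set $(\nabla u)_{ij}=\partial_ju_i$ and $\operatorname{curl}u=\nabla u-\nabla u^\top$. The standard Gaussian law and its density are both denoted by $\gamma$. The norm $\|\cdot\|_p$ is taken in $L^p(\gamma)$, except that norms of score errors are taken under the noised data distribution at the same time. The pushforward of $\mu$ by $\Phi$ is $\Phi_\#\mu$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

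## 2 Related Work

**Convergence of deterministic samplers.** The closest work is [11]. Its transport inequality, also obtained by Huang, Huang and Lin [8], is our starting point, and our examples build on its oscillating counterexample. Li, Wei, Chi and Chen [10] proved the rate $\tilde O(d/N+\sqrt d\,\epsilon_{\rm score}+d\,\epsilon_{\rm Jac})$ for $N$ steps, where $\epsilon_{\rm Jac}$ is the Jacobian error in operator norm. The same two estimation terms appear in recent work on splitting schemes [13]. Other analyses use higher derivatives of the estimate [8], more detailed Jacobian assumptions that remove the ambient dimension [12], a specially regularized estimator [2], or random corrector steps [5]. To our knowledge, neither a matching lower bound for (1.1) nor an improved exponent for conservative estimates was known. A threshold $d^{-1/4}$ also appears in [20] for a different problem, the query complexity of randomized samplers.

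**Conservative score estimates.** Salimans and Ho [17] and Chao et al. [3] compare conservative and unconstrained networks empirically. Horvat and Pfister [7] show that exact sampling does not require a conservative field. Khelifa, Turner and Venkataramanan [9] bound the error of the stochastic sampler by the projection of the score error onto gradient fields. Our results are consistent with theirs: the non-gradient part of the error does harm indirectly, by cancelling the divergence of the gradient part.

**Analytic tools.** Our upper bound uses a weighted form of the classical Rellich–Pohozaev identity [16]. For the $L^1$ case, we adapt the obstacle decomposition that Ouyang, Spector and Stockdale [15] introduced to obtain dimension-free weak-type bounds for Riesz transforms; see [6] for a Gaussian version. The example with a logarithmic loss uses the failure of $L^1$ estimates for the heat operator, in the spirit of Ornstein's non-inequality [14].

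## 3 Problem Background

### 3.1 The Sampler and Its Errors

Let $X_0\sim q_0$ and $Z\sim\gamma$ be independent. The Ornstein–Uhlenbeck forward process has marginals

$$X_t=e^{-t}X_0+\sigma_tZ,\qquad \sigma_t^2=1-e^{-2t}.$$

Write $q_t$ for the density of $X_t$ and $s_t=\nabla\log q_t$. Given an estimate $\hat s_t$ and times $0<\delta<T$, the sampler solves

$$\frac{d\hat Y_\tau}{d\tau}=\hat Y_\tau+\hat s_{T-\tau}(\hat Y_\tau),\qquad \hat Y_0\sim q_T. \tag{3.1}$$

Let $\hat q$ be the law of $\hat Y_{T-\delta}$. Starting from $\gamma$ instead changes $\mathrm{TV}(\hat q,q_\delta)$ by at most $\mathrm{TV}(q_T,\gamma)$, so we omit this term.

In continuous time, we consider estimates that are $C^2$ in space and grow at most linearly, with $\hat s$ and $\nabla\hat s$ jointly continuous apart from finitely many jumps in time. These conditions make the flow well defined, and no constant from them enters our bounds. Set

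$$e_t=\hat s_t-s_t,\qquad \Lambda=\int_\delta^T\sigma_t^{-2}\,dt\le T+\tfrac12\log(1/\delta).$$

**Assumption 3.1.** For given $\epsilon_{\rm score},\epsilon_{\rm div}>0$ and $\epsilon_{\rm curl}\in[0,\infty]$,

$$\int_\delta^T\|e_t\|_2^2\,dt\le\epsilon_{\rm score}^2,\qquad \int_\delta^T\|\operatorname{div}e_t\|_2\,dt\le\epsilon_{\rm div},\qquad \int_\delta^T\sigma_t^2\|\operatorname{curl}e_t\|_2^2\,dt\le\epsilon_{\rm curl}^2 .$$

Since $\operatorname{curl}e_t=\operatorname{curl}\hat s_t$, the last quantity can be estimated without knowing the true score. Conservative estimates correspond to $\epsilon_{\rm curl}=0$ and unconstrained ones to $\epsilon_{\rm curl}=\infty$.

### 3.2 Where the Dimension Enters

The following inequality is the integrated form of the transport lemma in [8, 11]. Appendix A gives a short proof.

**Lemma 3.2.** $\displaystyle \mathrm{TV}(\hat q,q_\delta)\le\frac12\int_\delta^T\|\operatorname{div}e_t+s_t\cdot e_t\|_1\,dt.$

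The bound (1.1) follows from $\|s_t\cdot e_t\|_1\le\|s_t\|_2\|e_t\|_2$ and $\|s_t\|_2\le\sqrt d/\sigma_t$. The issue is therefore how closely a field with small divergence can align with the score.

## 4 Sharp Bounds for the Continuous-Time Reverse Process

With $\mathsf A$ as in (1.2), define

$$\mathsf B=\mathsf A\sqrt\Lambda\,\epsilon_{\rm score}+\epsilon_{\rm div}.$$

### 4.1 Lower Bound

**Theorem 4.1.** Let $q_0$ be the point mass at the origin. For all $d,T,\delta$ and all error levels, there is a smooth estimate satisfying Assumption 3.1 such that

$$\mathrm{TV}(\hat q,q_\delta)\gtrsim\min\{1,\mathsf B\}.$$

Moreover, the supremum of $\mathrm{TV}(\hat q,q_\delta)$ over such estimates tends to one as $\mathsf B\to\infty$, uniformly in the other parameters.

To describe the construction, write $z=(x,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1$. Each field below moves a constant amount of mass toward the crests of $\sin(\omega x)$ in time $1/\omega$. Its amplification is thus $\omega$, as long as its $L^2$ norm stays bounded.

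| Field | Divergence | Curl | Frequency $\omega$ |
|---|---|---|---|
| $(\cos\omega x,\ 0)$ | order $\omega$ | $0$ | arbitrary |
| $(\cos\omega x,\ \omega\sin(\omega x)\,y/n)$ | $0$ | order $\omega^2/\sqrt d$ | up to $d^{1/2}$ |
| $\nabla[\omega^{-1}\sin(\omega x)F(y)]$, with $\Delta F=\omega^2F$ | $0$ | $0$ | up to order $d^{1/4}$ |

The first field is essentially the counterexample of [11]. The second cancels its divergence by a slight dilation of the other coordinates. In the third, the cancellation forces the amplitude $F$ to grow with $|y|$. Across the Gaussian shell, $\log F$ changes by about $\omega^2/\sqrt d$, which explains the exponent $1/4$.

The lower bound is not special to a point mass.

**Corollary 4.2.** Fix $d$, $\delta$ and any compactly supported $q_0$. Fix the values of $\sqrt\Lambda\,\epsilon_{\rm score}$, $\sqrt\Lambda\,\epsilon_{\rm curl}$ and $\epsilon_{\rm div}$. For all sufficiently large $T$, some estimate satisfying Assumption 3.1 has $\mathrm{TV}(\hat q,q_\delta)\gtrsim\min\{1,\mathsf B\}$.

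Both results are proved in Appendix B.

### 4.2 Matching Upper Bound

Conditioning on $X_0$ reduces Lemma 3.2 to a question about the standard Gaussian. Define

$$\mathcal Du=\operatorname{div}u-z\cdot u=\frac{\operatorname{div}(\gamma u)}{\gamma},\qquad Q(u)=d^{1/4}\sqrt{\|u\|_2\big(\|u\|_2+\|\operatorname{curl}u\|_2\big)}.$$

**Lemma 4.3.** Every $C^1$ vector field $u$ on $\mathbb R^d$ satisfies
$$\|\mathcal Du\|_1\le\sqrt2\,\|\operatorname{div}u\|_2+\sqrt{12}\,Q(u).$$

Cauchy–Schwarz bounds $(z\cdot u)^2$ by $|z|^2|u|^2$. When $u$ has neither divergence nor curl, a Rellich identity replaces $|z|^2$ by $(|z|^2-d+2)/2$ in expectation. This quantity has size $\sqrt d$ rather than $d$.

**Theorem 4.4.** For every data distribution and every estimate satisfying Assumption 3.1,

$$\mathrm{TV}(\hat q,q_\delta)\le 2\mathsf A\sqrt\Lambda\,\epsilon_{\rm score}+\epsilon_{\rm div}.$$

Consequently, the worst-case TV error under Assumption 3.1 is $\asymp\min\{1,\mathsf B\}$.

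See Appendix C for the proofs.

**Remark 4.5.** Suppose $\epsilon_{\rm div}\to0$. The worst-case error over conservative estimates tends to zero if and only if $\sqrt\Lambda\,\epsilon_{\rm score}=o(d^{-1/4})$. Over unconstrained estimates, the condition is $\sqrt\Lambda\,\epsilon_{\rm score}=o(d^{-1/2})$. The better exponent already holds when $\epsilon_{\rm curl}\lesssim\epsilon_{\rm score}$. The curl in our examples has rank at most two, so the same characterization holds if curl is measured in Frobenius norm.

## 5 Divergence Error in $L^1$

Assumption 3.1 measures the divergence error in $L^2$, as the discrete-time results of [11] do. Their continuous-time result uses the weaker condition

$$\int_\delta^T\|\operatorname{div}e_t\|_1\,dt\le\epsilon_{{\rm div},1}. \tag{5.1}$$

**Theorem 5.1.** Replace the divergence condition in Assumption 3.1 by (5.1). Then, for every data distribution,

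$$\mathrm{TV}(\hat q,q_\delta)\le 8\mathsf A\sqrt\Lambda\,\epsilon_{\rm score}+\tfrac12(1+\log d)\,\epsilon_{{\rm div},1}.$$

The logarithm is absent from (1.1), but it is needed once $\sqrt d$ is reduced to $d^{1/4}$.

**Proposition 5.2.** Let $q_0$ be the point mass at the origin and let $d$ be sufficiently large. For all $b>0$ small enough depending on $d$, there is a smooth conservative estimate with

$$\sqrt\Lambda\,\epsilon_{\rm score}\lesssim b\,d^{-5/16},\qquad \epsilon_{{\rm div},1}\lesssim b,\qquad \mathrm{TV}(\hat q,q_\delta)\gtrsim b\log d.$$

See Appendix D for the proofs.

## 6 Application to DDIM and the Exponential Integrator

Let $p_v$ be the density of $X_0+\sqrt v\,Z$. This also covers the Ornstein–Uhlenbeck process, because $e^tX_t\sim p_v$ with $v=e^{2t}-1$. Fix $v_0>\dots>v_N>0$ and set $h_k=1-v_{k+1}/v_k$. Given estimates $\hat s_k$ of $\nabla\log p_{v_k}$, consider

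$$y_{k+1}=y_k+c_k\hat s_k(y_k),\qquad y_0\sim p_{v_0},\qquad \frac{h_k}2\le\frac{c_k}{v_k}\le\frac{h_k}2+h_k^2. \tag{6.1}$$

The two samplers studied in [11] have this form, with

$$c_k=\sqrt{v_k+\alpha}\,\big(\sqrt{v_k+\alpha}-\sqrt{v_{k+1}+\alpha}\big).$$

DDIM corresponds to $\alpha=0$. The exponential integrator, after the rescaling above, corresponds to $\alpha=1$.

Put $e_k=\hat s_k-\nabla\log p_{v_k}$. In this section we assume

$$\sum_kc_k\|e_k\|_2^2\le\epsilon_{\rm score}^2,\qquad \sum_kc_k\|\operatorname{div}e_k\|_2\le\epsilon_{\rm div}. \tag{6.2}$$

For both samplers, the score and divergence assumptions in [11, Section 6] imply (6.2).

A discrete step depends on the whole Jacobian of the estimate. For conservative estimates, this needs no further accuracy assumption.

**Lemma 6.1.** Every conservative $C^2$ field $u$ satisfies $\mathbb E_\gamma|\nabla u|_F\lesssim\|\operatorname{div}u\|_2+d^{1/4}\|u\|_2$.

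**Theorem 6.2.** Suppose (6.2) holds, $h_k\le h\le1/2$, and each $\hat s_k$ is a conservative $C^2$ field with $c_k\nabla\hat s_k\succeq-I/2$. Let $\ell=\log(v_0/v_N)$. Then, for every data distribution,

$$\mathrm{TV}(\mathrm{Law}(y_N),p_{v_N})\lesssim d^{1/4}\sqrt\ell\,\epsilon_{\rm score}+\epsilon_{\rm div}+dh(1+\ell).$$

See Appendix E for the proofs.

**Remark 6.3.** The matrix condition holds whenever $c_k\operatorname{Lip}(\hat s_k)\le1/2$. On a geometric grid, the last term is at most $\epsilon$ after $\tilde O(d/\epsilon)$ steps, which matches [10]. The improvement lies in the estimation terms: $d^{1/4}\epsilon_{\rm score}+\epsilon_{\rm div}$ replaces $\sqrt d\,\epsilon_{\rm score}+d\,\epsilon_{\rm Jac}$.

**Remark 6.4.** For the estimates in Theorem 4.1, the iterates converge to the ODE solution from each initial point as $h\to0$. The sums in (6.2) converge to the corresponding integrals, and $\ell=2\Lambda$. Since TV is lower semicontinuous under weak convergence, both estimation terms in Theorem 6.2 are optimal. For the same reason, $\sqrt d$ is necessary for unconstrained estimates.

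## 7 Conclusion

Under divergence accuracy, the probability flow ODE amplifies score error by $d^{1/2}$ in the worst case, and by $d^{1/4}$ when the estimate is a gradient. Formula (1.2) gives the exact transition between these cases. At equal score and divergence errors, an energy-based parameterization therefore has a provably better worst-case guarantee.

**Limitations and Future Work.** First, our lower bounds concern the probability flow ODE and its discretizations, not every algorithm with access to the estimate. Second, we do not compare the difficulty of training the two parameterizations. Third, Proposition 5.2 establishes the need for $\log d$ when the errors are small. We do not know whether it is needed at constant TV error. Finally, the upper bounds use Gaussian transition kernels, and extending them to nonlinear forward processes is open.

## A Proof of Lemma 3.2 and Reduction to the Gaussian

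**Proof of Lemma 3.2.** Let $\Psi_\tau$ be the flow of (3.1), which is a $C^1$ diffeomorphism. Set $r_\tau=(q_{T-\tau}\circ\Psi_\tau)\det\nabla\Psi_\tau$. Liouville's formula and the equation $\partial_tq_t=\operatorname{div}(q_t(x+s_t))$ give

$$\partial_\tau r_\tau=\big(\operatorname{div}(q_{T-\tau}e_{T-\tau})\circ\Psi_\tau\big)\det\nabla\Psi_\tau .$$

Bijections preserve TV, so $\mathrm{TV}(\hat q,q_\delta)=\frac12\int|r_{T-\delta}-r_0|$. Integrating the display in $\tau$ and changing variables proves the claim. ∎

**Conditioning on the data.** Let $X=M+\sigma Z$ with $M$ independent of $Z$, and let $s$ be the score of $X$. For a field $e$, define $u_M(z)=\sigma^{-1}e(M+\sigma z)$. Then $\nabla u_M(Z)=\nabla e(X)$. Since $s(X)=-\mathbb E[Z\mid X]/\sigma$, conditional Jensen gives

$$\|\operatorname{div}e+s\cdot e\|_1\le\mathbb E_M\|\mathcal Du_M\|_1. \tag{A.1}$$

Jensen and Cauchy–Schwarz also give, for $p\in\{1,2\}$,

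$$\begin{gathered}\mathbb E_M\|\operatorname{div}u_M\|_p\le\|\operatorname{div}e\|_p,\qquad \mathbb E_M\|u_M\|_2\le\sigma^{-1}\|e\|_2,\\ \mathbb E_MQ(u_M)\le d^{1/4}\sigma^{-1}\sqrt{\|e\|_2\big(\|e\|_2+\sigma\|\operatorname{curl}e\|_2\big)} .\end{gathered} \tag{A.2}$$

Apply this at each time $t$, with $M=e^{-t}X_0$ and $e=e_t$. By Cauchy–Schwarz in $t$,

$$\int_\delta^T\mathbb E_M\|u_M\|_2\,dt\le\sqrt\Lambda\,\epsilon_{\rm score},\qquad \int_\delta^T\mathbb E_MQ(u_M)\,dt\le d^{1/4}\sqrt{\Lambda\,\epsilon_{\rm score}(\epsilon_{\rm score}+\epsilon_{\rm curl})}. \tag{A.3}$$

## B Proofs of the Lower Bounds

### B.1 From a Vector Field to a Score Estimate

Let $u$ be a smooth field of at most linear growth, with flow $\Phi_b$. For the point mass, $s_t(x)=-x/\sigma_t^2$. Given $b>0$, choose

$$e_t(x)=\frac b{\Lambda\sigma_t}\,u(x/\sigma_t).$$

Since $\sigma_t'=(1-\sigma_t^2)/\sigma_t$, the variable $z_\tau=\hat Y_\tau/\sigma_{T-\tau}$ solves

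$$\dot z_\tau=\frac b{\Lambda\sigma_{T-\tau}^{2}}\,u(z_\tau),\qquad z_0\sim\gamma.$$

Therefore

$$\mathrm{TV}(\hat q,q_\delta)=\mathrm{TV}\big((\Phi_b)_\#\gamma,\gamma\big). \tag{B.1}$$

The score, divergence and curl errors of this estimate are, respectively,

$$\frac{b\|u\|_2}{\sqrt\Lambda},\qquad b\|\operatorname{div}u\|_2,\qquad \frac{b\|\operatorname{curl}u\|_2}{\sqrt\Lambda}. \tag{B.2}$$

Its $L^1$ divergence error is $b\|\operatorname{div}u\|_1$.

**Lemma B.1.** Suppose the first component of $u(x,y)$ is $\cos(\omega x)g(y)$, with $\omega\ge1$ and $g\ge0$. Along a trajectory $(x_t,y_t)$ of $u$, let $J_t=\omega\int_0^tg(y_r)\,dr$. Suppose $J_b\ge j>0$ whenever $y_0\in G$, where $G$ has Gaussian measure $p$. Then, for universal constants $c,C>0$,

$$\mathrm{TV}\big((\Phi_b)_\#\gamma,\gamma\big)\ge\max\big\{c\,p\min(1,j),\ p-Ce^{-j/2}\big\}.$$

**Proof.** Put $S_t=\sin(\omega x_t)$. Then $\dot S_t=(1-S_t^2)\dot J_t$, so almost surely

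$$S_b=\tanh(\operatorname{artanh}S_0+J_b).$$

The density of $\omega x_0$ modulo $2\pi$ lies between two positive universal constants. This is clear for $\omega=1$, and increasing $\omega$ convolves the density with a probability measure. Also, $x_0$ and $y_0$ are independent.

We have $S_b>0$ whenever $S_0>0$. We also have $S_b>0$ whenever $y_0\in G$ and $-\tanh j<S_0\le0$. Hence

$$\mathbb P(S_b>0)-\mathbb P(S_0>0)\ge c\,p\min(1,j).$$

For the second bound, $S_b>\tanh(j/2)$ whenever $y_0\in G$ and $S_0>-\tanh(j/2)$. On the other hand, $\mathbb P(|S_0|\ge\tanh(j/2))\lesssim e^{-j/2}$. Comparing the two laws on the event $\{\sin\omega x>\tanh(j/2)\}$ finishes the proof. ∎

### B.2 Proof of Theorem 4.1

It suffices to attain each of the two terms of $\mathsf B$ separately. Write $a=\sqrt\Lambda\,\epsilon_{\rm score}$.

**The divergence term.** Take $u=(\cos\omega x,0)$ and $b=\epsilon_{\rm div}/\omega$. This field is conservative, and (B.2) shows that Assumption 3.1 holds for large $\omega$. Lemma B.1 applies with $p=1$ and $j=\epsilon_{\rm div}$.

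**The score term when $d\le16$.** Take $u$ to be a constant unit vector and $b=a$. The error is $\mathrm{TV}(N(a,1),N(0,1))$. It is $\gtrsim\min\{1,a\}$ and tends to one as $a\to\infty$. This suffices because $\mathsf A\le4$.

From now on, $n=d-1\ge16$.

**The score term when $\epsilon_{\rm curl}\ge\epsilon_{\rm score}$.** Take $\omega=\mathsf A$ and

$$u(x,y)=\big(\cos\omega x,\ \omega\sin(\omega x)\,y/n\big).$$

Then $\operatorname{div}u=0$ and $\|u\|_2^2\le1+\omega^2/n\le3$. Moreover, $|\operatorname{curl}u|\le\omega^2|y|/n$, so

$$\|\operatorname{curl}u\|_2\le\frac{\omega^2}{\sqrt n}\le\frac{3\epsilon_{\rm curl}}{\epsilon_{\rm score}}.$$

Assumption 3.1 holds with $b=a/3$. Lemma B.1 applies with $p=1$ and $j=\mathsf Aa/3$.

**The score term when $\epsilon_{\rm curl}<\epsilon_{\rm score}$.** Take $\omega=n^{1/4}$, so that $\omega\asymp\mathsf A$. Define

$$F(y)=C_n\int_{S^{n-1}}e^{\omega\theta\cdot y}\,d\theta,$$

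normalized so that $F=1$ on $\{|y|^2=n\}$. This function is positive and radial, with $\Delta F=\omega^2F$ and $|\nabla F|\le\omega F$. As a function of $r=|y|$, it satisfies

$$r^{n-1}F'(r)=\omega^2\int_0^r\varrho^{n-1}F(\varrho)\,d\varrho.$$

Thus $F$ is increasing and $0\le F'/F\le\omega^2r/n$. With $W=(|y|^2-n)/\sqrt n$, integration gives

$$|\log F|\le|W|/2.$$

For $n\ge16$, the chi-square moment generating function gives $\mathbb Ee^W\le e^2$ and $\mathbb Ee^{-W}\le e$. Hence $\mathbb EF^2\le11$.

The function $\psi=\omega^{-1}\sin(\omega x)F(y)$ is harmonic and satisfies $|\nabla\psi|\le F$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set

$$u=\nabla\big[\psi\,\chi(|y|/R)\big],\qquad b=a/4.$$

This field is conservative, bounded and globally Lipschitz. For fixed $n$, every term containing a derivative of the cutoff is $O(F/R)$. So as $R\to\infty$, we have $\|\operatorname{div}u\|_2\to0$ and $\limsup\|u\|_2\le\sqrt{11}<4$. Assumption 3.1 therefore holds for large $R$.

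We apply Lemma B.1 with $g(y)=F(y)\chi(|y|/R)$. As long as the trajectory stays in $\{|y|\le R\}$,

$$|\dot y_t|\le F(y_t)=\dot J_t/\omega.$$

Since $\log F$ is $\omega$-Lipschitz, this gives $F(y_t)\ge F(y_0)e^{-J_t}$, and hence $\frac d{dt}e^{J_t}\ge\omega F(y_0)$. If a trajectory with $|y_0|\le R/2$ leaves this region by time $b$, then $J_b\ge\omega R/2$.

Fix $K\ge2$. For $R$ large enough, it follows that

$$J_b\ge\log\big(1+\omega b\,e^{-K/2}\big)\qquad\text{whenever } y_0\in G=\{|W|\le K\}.$$

By Chebyshev's inequality, $G$ has measure at least $1-2/K^2$. The choice $K=2$ gives $\mathrm{TV}\gtrsim\min\{1,\mathsf Aa\}$. For large $\omega b$, the choice $K=\log(\omega b)$ shows that the TV error tends to one as $\mathsf Aa\to\infty$. ∎

### B.3 Proof of Corollary 4.2

Take $(u,b)$ from Section B.2 with all three error levels halved. This leaves $\mathsf A$ unchanged and halves $\mathsf B$. Define

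$$\hat s_t(x)=\begin{cases}-x+(2b/T)\,u(x),&t\ge T/2,\\ s_t(x),&t<T/2.\end{cases}$$

Since $q_0$ has compact support, the formula $s_t(x)=\sigma_t^{-2}\big(e^{-t}\mathbb E[X_0\mid X_t=x]-x\big)$ and its derivative give

$$\|s_t+x\|_2+\|\operatorname{div}s_t+d\|_2=O(e^{-t})\qquad(t\to\infty),$$

with constants depending on $q_0$ and $d$. Also, $q_t\to\gamma$ in TV and in all moments. The functions $u$, $\operatorname{div}u$ and $\operatorname{curl}u$ are continuous with at most linear growth, so their $L^2(q_t)$ norms converge to their Gaussian norms.

As $T\to\infty$, we have $\Lambda/T\to1$. The score and curl errors, multiplied by $\sqrt\Lambda$, therefore tend to $\sqrt2\,b\|u\|_2$ and $\sqrt2\,b\|\operatorname{curl}u\|_2$. The divergence error tends to $b\|\operatorname{div}u\|_2$. If $\epsilon_{\rm curl}=0$, the estimate is exactly conservative. Thus Assumption 3.1 holds for large $T$.

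At noise time $T/2$, the sampler has law $(\Phi_b)_\#q_T$. The remaining flow is a bijection that carries $q_{T/2}$ to $q_\delta$. Consequently,

$$\mathrm{TV}(\hat q,q_\delta)=\mathrm{TV}\big((\Phi_b)_\#q_T,q_{T/2}\big)\longrightarrow\mathrm{TV}\big((\Phi_b)_\#\gamma,\gamma\big)\gtrsim\min\{1,\mathsf B\}.\qquad∎$$

## C Proofs of Lemma 4.3 and Theorem 4.4

In Appendices C and D, expectations are under $\gamma$. Write $\rho=|z|^2$ and introduce the Lipschitz weight

$$m=m(\rho)=\Big(1+\frac{(\rho-d)_+}{\sqrt d}\Big)^{-1}\in(0,1].$$

It satisfies

$$m\rho\le d,\qquad m\,(\rho-d)\le\sqrt d,\qquad \rho|m'|\le\sqrt d,\qquad |\nabla m|\le2m,\qquad \mathbb E[1/m]\le2. \tag{C.1}$$

The first two bounds follow from the definition. The next two follow from the first and $|m'|\le m^2/\sqrt d$. The last follows from $\mathbb E(\rho-d)_+=\frac12\mathbb E|\rho-d|\le\sqrt{d/2}$.

**Lemma C.1.** Let $u\in H^1_{\rm loc}$, with $u$, $\operatorname{div}u$ and $\operatorname{curl}u$ in $L^2(\gamma)$. Then $\mathbb E[m(\mathcal Du)^2]<\infty$ and

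$$-\mathbb E\big[m\,(z\cdot u)\,\mathcal Du\big]\le3\sqrt d\,\|u\|_2^2+\sqrt d\,\|u\|_2\|\operatorname{curl}u\|_2 .$$

**Proof.** Put $V=z\cdot u$. Finiteness follows from $mV^2\le d|u|^2$. For $P=Vu-\frac12|u|^2z$, the product rule gives

$$\operatorname{div}P=V\operatorname{div}u+\big(1-\tfrac d2\big)|u|^2+z^\top(\operatorname{curl}u)u,\qquad z\cdot P=V^2-\tfrac12\rho|u|^2 .$$

Also, $\nabla(m\gamma)=(2m'-m)\gamma z$. By (C.1), both $m\gamma P$ and its divergence are Lebesgue integrable, so the divergence integrates to zero. Rearranging,

$$\mathbb E\big[mV(V-\operatorname{div}u)\big]=\mathbb E\Big[m\Big(1+\frac{\rho-d}2\Big)|u|^2+m'\big(2V^2-\rho|u|^2\big)+m\,z^\top(\operatorname{curl}u)u\Big].$$

Since $0\le V^2\le\rho|u|^2$, the first two terms on the right are together at most $(1+\frac12\sqrt d+\sqrt d)|u|^2$. Since $m|z|\le\sqrt d$, the third is at most $\sqrt d\,|u|\,|\operatorname{curl}u|$. ∎

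**Proof of Lemma 4.3.** We may assume the right-hand side is finite. We have

$$\mathbb E[m(\mathcal Du)^2]=\mathbb E[m\,\mathcal Du\operatorname{div}u]-\mathbb E[m\,(z\cdot u)\,\mathcal Du].$$

The first term is at most $\frac12\mathbb E[m(\mathcal Du)^2]+\frac12\|\operatorname{div}u\|_2^2$. By Lemma C.1, the second, including its sign, is at most $3Q(u)^2$. Hence

$$\mathbb E[m(\mathcal Du)^2]\le\|\operatorname{div}u\|_2^2+6Q(u)^2. \tag{C.2}$$

Now use $\|\mathcal Du\|_1^2\le\mathbb E[1/m]\,\mathbb E[m(\mathcal Du)^2]$. ∎

**Proof of Theorem 4.4.** Combining Lemma 3.2, Lemma 4.3 and (A.1)–(A.3) gives

$$\mathrm{TV}(\hat q,q_\delta)\le\epsilon_{\rm div}+2d^{1/4}\sqrt{\Lambda\,\epsilon_{\rm score}(\epsilon_{\rm score}+\epsilon_{\rm curl})}.$$

Using $\|\mathcal Du\|_1\le\|\operatorname{div}u\|_1+\sqrt d\,\|u\|_2$ in place of Lemma 4.3 gives

$$\mathrm{TV}(\hat q,q_\delta)\le\frac12\int_\delta^T\|\operatorname{div}e_t\|_1\,dt+\frac12\sqrt{d\Lambda}\,\epsilon_{\rm score}. \tag{C.3}$$

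Take the better of the two bounds. The worst-case statement then follows from Theorem 4.1. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

By Lemma 3.2, (A.1)–(A.3) and (C.3), it suffices to show that every $C^1$ field satisfies

$$\|\mathcal Du\|_1\le(1+\log d)\,D+16\,Q,\qquad\text{where } D=\|\operatorname{div}u\|_1,\quad Q=Q(u). \tag{D.1}$$

Assume $D,Q<\infty$ and $u\ne0$. We may also assume that $u$ has compact support. Indeed, for $u_R=\chi(|z|/R)u$, derivatives of the cutoff contribute only $O(|u|/R)$ to the divergence and curl. So the right-hand side of (D.1) converges as $R\to\infty$, and Fatou's lemma applies on the left.

**Step 1: An obstacle decomposition.** Fix $\lambda>0$ and set

$$\kappa=12\sqrt d\,\Big(1+\frac{\|\operatorname{curl}u\|_2}{\|u\|_2}\Big).$$

The functional

$$\phi\mapsto\int\Big(\frac12|\nabla\phi|^2+\frac{\kappa\phi^2}{2m}+\frac{\lambda|\phi|}m+\phi\operatorname{div}u\Big)\,dz$$

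is convex, coercive and lower semicontinuous on $H^1(\mathbb R^d)$, and it vanishes at zero. Let $\phi$ be a minimizer. The variations $\phi+t\psi$, with $\psi\in C_c^\infty$, show that

$$\Delta\phi-\operatorname{div}u=\frac{\kappa\phi+\mu}m\qquad\text{for a function }\mu\text{ with }|\mu|\le\lambda. \tag{D.2}$$

In particular, $\phi\in H^2_{\rm loc}$. The variations $\phi(1+t\psi)$ show that $\mu\phi=\lambda|\phi|$ almost everywhere.

Set $w=u-\nabla\phi$. Then $\operatorname{curl}w=\operatorname{curl}u$ and $m\operatorname{div}w=-\kappa\phi-\mu$. Almost everywhere on $\{\phi=0\}$, the first and second derivatives of $\phi$ vanish. On that set we therefore have $\mathcal Dw=\mathcal Du$ and $\mu/m=-\operatorname{div}u$.

The functions $\phi$ and $\nabla\phi$ lie in $L^2(dz)$, $\mu$ is bounded, and $1/m$ grows polynomially. Hence $w$ satisfies the hypotheses of Lemma C.1, and the Gaussian integrations by parts below are valid.

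**Step 2: The set $\{\phi\ne0\}$ is small.** Let $d\nu=m^{-1}d\gamma$, so that $\nu(\mathbb R^d)\le2$. For $\eta>0$, the function $\beta(t)=\sqrt{t^2+\eta^2}-\eta$ is convex and satisfies $0\le\beta(t)\le|t|$. Two integrations by parts and (C.1) give

$$\mathbb E[\beta'(\phi)\Delta\phi]\le\int\beta(\phi)\,\Delta\gamma\,dz=\mathbb E[\beta(\phi)(\rho-d)]\le\sqrt d\int|\phi|\,d\nu .$$

Let $\eta\to0$, substitute (D.2), and use $\kappa\ge\sqrt d$. This yields

$$\lambda\,\nu(\phi\ne0)\le\mathbb E\big[|\operatorname{div}u|\,\mathbf 1_{\phi\ne0}\big].$$

Adding the contribution of $\{\phi=0\}$ gives $\int|\mu|\,d\nu\le D$. Consequently,

$$\nu(\phi\ne0)\le D/\lambda,\qquad\int\mu^2\,d\nu\le\lambda D. \tag{D.3}$$

**Step 3: An $L^2$ bound for $w$.** By Lemma C.1 and the formula for $\operatorname{div}w$,

$$\mathbb E[m(\mathcal Dw)^2]\le-\mathbb E[\mu\,\mathcal Dw]-\kappa\,\mathbb E[\phi\,\mathcal Dw]+3\sqrt d\,\|w\|_2^2+\sqrt d\,\|w\|_2\|\operatorname{curl}u\|_2 .$$

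Using (D.3), integration by parts, and $\kappa\ge12\sqrt d$, respectively, we bound the terms as follows:

$$\begin{aligned}-\mathbb E[\mu\,\mathcal Dw]&\le\tfrac12\mathbb E[m(\mathcal Dw)^2]+\tfrac12\lambda D,\\ -\kappa\,\mathbb E[\phi\,\mathcal Dw]=\kappa\,\mathbb E[(u-w)\cdot w]&\le\tfrac\kappa2\big(\|u\|_2^2-\|w\|_2^2\big),\\ 3\sqrt d\,\|w\|_2^2+\sqrt d\,\|w\|_2\|\operatorname{curl}u\|_2&\le\tfrac\kappa2\|w\|_2^2+\tfrac d\kappa\|\operatorname{curl}u\|_2^2 .\end{aligned}$$

The terms in $\|w\|_2^2$ cancel, leaving

$$\mathbb E[m(\mathcal Dw)^2]\le\lambda D+\kappa\|u\|_2^2+\frac{2d}\kappa\|\operatorname{curl}u\|_2^2\le\lambda D+13Q^2. \tag{D.4}$$

**Step 4: Integrating the tail.** Let $f=m|\mathcal Du|$, so that $\|\mathcal Du\|_1=\int f\,d\nu$. By (D.3), (D.4) and Chebyshev's inequality, for every $\lambda>0$,

$$\nu(f>\lambda)\le\nu(\phi\ne0)+\frac{\mathbb E[m(\mathcal Dw)^2]}{\lambda^2}\le\frac{2D}\lambda+\frac{13Q^2}{\lambda^2}.$$

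For large values of $f$, we use $f\le m|\operatorname{div}u|+g$ with $g=m|z\cdot u|$. By (C.1), $\int g^2d\nu\le d\|u\|_2^2\le\sqrt d\,Q^2$. Since $(g-t)_+\le g^2/t$ for $t>0$, we get

$$\int(f-\sqrt d\,Q)_+\,d\nu\le D+Q.$$

Therefore

$$\int f\,d\nu\le2Q+\int_Q^{\sqrt d\,Q}\Big(\frac{2D}\lambda+\frac{13Q^2}{\lambda^2}\Big)d\lambda+D+Q\le(1+\log d)\,D+16\,Q.\qquad∎$$

### D.2 Proof of Proposition 5.2

Let $r=d^{-1/40}$, and let $K(\xi,\zeta)=(4\pi\zeta)^{-1/2}e^{-\xi^2/(4\zeta)}$ be the heat kernel. Choose a smooth function $\theta$ with values in $[0,1]$, supported in $[r,2]$ and equal to one on $[2r,1]$. We can arrange that $\int|\theta'|=2$ and $|\theta^{(j)}|\lesssim r^{-j}$ for $j=1,2$. Define

$$U(\xi,\zeta)=\chi(|\xi|)\,\theta(\zeta)\,K(\xi,\zeta)\qquad\text{on }[-\pi,\pi]\times[0,2\pi],$$

and extend it periodically. Its first and second derivatives are $O(r^{-5/2})=O(d^{1/16})$.

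Since $K_\zeta=K_{\xi\xi}$, only derivatives of the cutoffs contribute to $U_{\xi\xi}-U_\zeta$. Also, $|K_{\xi\xi}|\ge K/(4\zeta)$ when $\xi^2\le\zeta$. Integrating over one period gives

$$\iint|U_{\xi\xi}-U_\zeta|\lesssim1,\qquad\iint|U_{\xi\xi}|\gtrsim\int_{2r}^1\frac{d\zeta}\zeta\gtrsim\log d. \tag{D.5}$$

Take $\omega=d^{3/8}$, $n=d-1$, and

$$u(x,y)=\nabla\Big[\omega^{-2}\,U\Big(\omega x,\ -\frac{\omega^2|y|^2}{2n}\Big)\Big]=\Big(\frac{U_\xi}\omega,\ -\frac{U_\zeta\,y}n\Big).$$

Then $\|u\|_2\lesssim d^{-5/16}$. Direct differentiation gives

$$\begin{aligned}\operatorname{div}u&=U_{\xi\xi}-U_\zeta+\frac{\omega^2|y|^2}{n^2}U_{\zeta\zeta},\\ \mathcal Du&=U_{\xi\xi}+\Big(\frac{|y|^2}n-1\Big)U_\zeta+\frac{\omega^2|y|^2}{n^2}U_{\zeta\zeta}-\frac x\omega U_\xi .\end{aligned}$$

Thus $\operatorname{div}u-(U_{\xi\xi}-U_\zeta)$ and $\mathcal Du-U_{\xi\xi}$ both have $L^1(\gamma)$ norm $O(d^{-3/16})$.

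Under $\gamma$, the two arguments of $U$ are independent. Their densities are unimodal, with suprema $O(1/\omega)$ and $O(\sqrt n/\omega^2)$, both of which tend to zero. Comparing a Riemann sum with an integral shows that their densities modulo $2\pi$ converge uniformly to $1/(2\pi)$. By (D.5), for large $d$,

$$\|\operatorname{div}u\|_1\lesssim1,\qquad\|\mathcal Du\|_1\gtrsim\log d.$$

Finally, $2\,\mathrm{TV}((\Phi_b)_\#\gamma,\gamma)=\int|(\gamma\circ\Phi_b)\det\nabla\Phi_b-\gamma|$. The expression inside the absolute value has derivative $\gamma\,\mathcal Du$ at $b=0$. By Fatou's lemma,

$$\liminf_{b\downarrow0}\frac{\mathrm{TV}((\Phi_b)_\#\gamma,\gamma)}b\ge\frac12\|\mathcal Du\|_1 .$$

The construction of Section B.1 now gives the required estimate. ∎

## E Proofs for Section 6

### E.1 Proof of Lemma 6.1

First let $u$ be any compactly supported $C^2$ field. The product rule gives

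$$\mathcal D\big(u\,\mathcal Du-(\nabla u)u\big)=(\mathcal Du)^2-|u|^2-\operatorname{tr}\big((\nabla u)^2\big),$$

and $\operatorname{tr}((\nabla u)^2)=|\nabla u|_F^2-\frac12|\operatorname{curl}u|_F^2$. Multiply by $m$, integrate by parts, and use $|\nabla m|\le2m$:

$$\mathbb E[m|\nabla u|_F^2]\le\mathbb E[m(\mathcal Du)^2]+\tfrac12\mathbb E|\operatorname{curl}u|_F^2+2\,\mathbb E\big[m|u|\big(|\mathcal Du|+|\nabla u|_F\big)\big].$$

Young's inequality, (C.2) and $\mathbb E[1/m]\le2$ then give

$$\big(\mathbb E|\nabla u|_F\big)^2\lesssim\|\operatorname{div}u\|_2^2+Q(u)^2+\mathbb E|\operatorname{curl}u|_F^2 .$$

For conservative $u$, apply this to $\chi(|z|/R)u$, whose curl has Frobenius norm $O(|u|/R)$. Let $R\to\infty$ and use Fatou's lemma. ∎

### E.2 Proof of Theorem 6.2

Let $\Theta_k(x)=x+c_k\hat s_k(x)$. By the triangle inequality and data processing, the total error is at most $\sum_k\mathrm{TV}((\Theta_k)_\#p_{v_k},p_{v_{k+1}})$.

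Fix a step and rescale space so that $v_k=1$. Dropping the index, write $p$ and $p'$ for the densities at variances $1$ and $1-h$. We have $h/2\le c\le h/2+h^2\le h$. Let $X=X_0+Z\sim p$, and set

$$s=\nabla\log p,\qquad H=\nabla s,\qquad a(x)=\mathbb E\big[|Z|^2\mid X=x\big].$$

Differentiating the Gaussian kernel gives $\mathbb E[Z\mid X]=-s$ and $a=d+\operatorname{tr}H+|s|^2$. In addition, $|s|^2\le a$ and $\mathbb Ea=d$.

**Step 1: The density ratio.** Since $\nabla\Theta\succeq I/2$, the map $\Theta$ is a diffeomorphism. With $\mathcal R=(p'\circ\Theta)\det(\nabla\Theta)/p$,

$$\mathrm{TV}(\Theta_\#p,p')=\mathbb E(1-\mathcal R)_+\le\mathbb E\min\{1,(-\log\mathcal R)_+\}.$$

We have

$$\frac{p'(\Theta(x))}{p(x)}=(1-h)^{-d/2}\,\mathbb E\Big[\exp\Big(\frac{|Z|^2}2-\frac{|Z+c\hat s(x)|^2}{2(1-h)}\Big)\,\Big|\,X=x\Big].$$

By Jensen's inequality,

$$\begin{aligned}-\log\frac{p'\circ\Theta}p&\le-\frac{hd}2+\frac{ha-2c\,s\cdot\hat s+c^2|\hat s|^2}{2(1-h)}\\ &\le\frac h2(a-d)-c|s|^2-c\,s\cdot e+Ch^2\big(a+|e|^2\big).\end{aligned}$$

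The matrix $\nabla\hat s$ is symmetric, and $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. Hence

$$-\log\det\nabla\Theta\le-c\operatorname{tr}H-c\operatorname{div}e+2h^2|H|_F^2+2c^2|\nabla e|_F^2 .$$

Add these two bounds. The first-order terms not involving $e$ sum to $(h/2-c)(a-d)\le h^2d$. Using $\min\{1,t^2\}\le t$ for the terms quadratic in $e$, we obtain

$$\mathrm{TV}(\Theta_\#p,p')\lesssim c\,\mathbb E\big[|\operatorname{div}e+s\cdot e|+|e|+|\nabla e|_F\big]+h^2d+\mathbb E\min\{1,h^2|H|_F^2\}.$$

By (A.1), (A.2) and Lemmas 4.3 and 6.1, the first term is $\lesssim c\,\big(\|\operatorname{div}e\|_2+d^{1/4}\|e\|_2\big)$.

**Step 2: The true Hessian.** We bound the last term by a telescoping quantity, following the idea in [1, 10]. Let $\mathcal I(v)=\mathbb E_{p_v}|\nabla\log p_v|^2\le d/v$. Write $X=X'+\sqrt h\,Z'$ with $X'\sim p'$ and $Z'\sim\gamma$ independent, and let $S'=\nabla\log p'(X')$. Then

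$$\mathbb E[S'\mid X]=s(X),\qquad\mathbb E[X'\mid X]=X+hs(X).$$

Differentiating these two identities gives

$$\operatorname{Cov}(S',X'\mid X)=hH,\qquad\operatorname{Cov}(X'\mid X)=h(I+hH)\succ0.$$

The matrix Cauchy–Schwarz inequality yields $\operatorname{Cov}(S'\mid X)\succeq hH^2(I+hH)^{-1}$. Now apply $\min\{1,t^2\}\le2t^2/(1+t)$, valid for $t>-1$, to the eigenvalues of $hH$:

$$\mathbb E\min\{1,h^2|H|_F^2\}\le2h\,\mathbb E\operatorname{tr}\operatorname{Cov}(S'\mid X)=2h\big(\mathcal I(1-h)-\mathcal I(1)\big).$$

**Step 3: Summation.** Undoing the rescaling, the error of step $k$ is at most a universal constant times

$$c_k\|\operatorname{div}e_k\|_2+d^{1/4}c_kv_k^{-1/2}\|e_k\|_2+h_k^2d+h_kv_k\big(\mathcal I(v_{k+1})-\mathcal I(v_k)\big).$$

We have $\sum_kc_k/v_k\le\sum_kh_k\le\ell$. By (6.2) and Cauchy–Schwarz, the first three terms sum to at most

$$\epsilon_{\rm div}+d^{1/4}\sqrt\ell\,\epsilon_{\rm score}+dh\ell.$$

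For the last term, the increments of $\mathcal I$ are nonnegative and $h_k\le h$. Summation by parts and $v_k\le2v_{k+1}$ give

$$\sum_kv_k\big(\mathcal I(v_{k+1})-\mathcal I(v_k)\big)\le v_N\mathcal I(v_N)+\sum_k(v_k-v_{k+1})\,\mathcal I(v_{k+1})\le d(1+2\ell).$$

Combining these bounds proves the theorem. ∎
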